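\documentclass[preprint,12pt]{elsarticle}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{df}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\newtheorem{as}[thm]{Assumption}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\Vcal}{\mathcal{V}}
\newcommand{\Ecal}{\mathcal{E}}
\newcommand{\Ccal}{\mathcal{C}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ph}{\varphi}
\newcommand{\ud}{\mathrm{d}}
\DeclareMathOperator{\supp}{supp}

\begin{document}
\begin{frontmatter}

\title{Markov chains, Banach algebras, and a Kesten-type theorem without compactness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the stationary solution of $X\stackrel{d}{=}AX+B$ when $A$ takes values in an arbitrary separable Banach algebra. No compactness, irreducibility or positivity is assumed.

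In the first part, we prove that $\|X\|$ is regularly varying and give an asymptotic formula for its tail. We need moment and non-degeneracy conditions, and one of three assumptions on $A$: a non-lattice condition on the norm given the direction, local non-arithmeticity in a commutative algebra, or an independent regularly varying scalar factor. Examples show that $X$ need not have a spectral measure, and that non-arithmeticity of the critical characters is not enough.

In the second part, we treat the adapted and predictable series of Dyszewski and Mika, for multiplicative coefficients and non-degenerate heavy-tailed scale-mixture innovations. Their norms are regularly varying as soon as some moment of the coefficients decays exponentially. No single jump condition is needed, and we find the index in every regime.
\end{abstract}

\end{frontmatter}

\section{Introduction}

\subsection{The synopsis}

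There are two classical sources of power tails for the Markov chain $X_{n+1}=A_{n+1}X_n+B_{n+1}$. The first is a single large innovation. It was studied by Grey~\cite{Grey}, and for heavy-tailed multipliers in~\cite{Kevei,DD,DMikosch}. Dyszewski and Mika~\cite{DM} carried this mechanism over to Markov chains on Banach spaces and to series $\sum_jM_jN_j$ in Banach algebras. For innovations of index $\alpha_N$ they obtain the index $\alpha_N$ when the coefficients are predictable, and $\alpha_N/2$ when they are adapted, as in the scalar bilinear model of~\cite{DR}. Their theorems assume a single jump condition, and that the coefficients contract in the moment of the order of the resulting index.

When this contraction fails, the second source takes over: a long run of moderately large multipliers. It is described by the theorem of Kesten~\cite{Kesten}, by Goldie's implicit renewal theory~\cite{Goldie}, and by their versions for similarities and invertible matrices~\cite{BDGHU,AM,GLP}. The scalar boundary between the two regimes is treated in~\cite{Kevei,DK}. The matrix results rest on renewal theory for a walk driven by a chain on a compact space of directions. Reducible models have required separate arguments, see~\cite{MW} for diagonal matrices and~\cite{DZ} for triangular $2\times2$ matrices, where logarithmic corrections appear.

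In a general Banach algebra the directions of $A_1\cdots A_n$ may leave every compact set, and no such renewal theorem is available. Our aim is to find what remains of Kesten's theorem in this setting. It turns out that the spectral measure and the pure power law can both be lost, while regular variation of the norm survives.

\subsection{The contributions and organization of the article}

Section~\ref{sec:pot} introduces an approximate scaling property of the potential measure of the products $A_1\cdots A_n$. It takes the place of the renewal theorem and does not require any limit measure to exist.

Section~\ref{sec:MC} verifies this property under each of the three conditions in Assumption~\ref{as:A}. We then prove the main result, Theorem~\ref{thm:main}: if in addition $B$ has enough moments and the stationary law is non-degenerate, then $\|X\|$ is regularly varying and its tail satisfies a Goldie-type formula. Two of the three conditions put no restriction on the algebra. Examples~\ref{ex:volterra} and~\ref{ex:lattice} mark the limits of the theorem. To our knowledge, no result of this kind has been published for general Banach algebras.

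Section~\ref{sec:ar} returns to the series of~\cite{DM}. We restrict to multiplicative coefficients and to the scale-mixture innovations of Assumption~\ref{as:N}, and we study only the norm. For this class we remove the single jump condition and the contraction at the order of the index.

Several ideas come from earlier work. The telescoping identity is Goldie's~\cite{Goldie}, and our lower bound is a form of Grincevi\v{c}ius' symmetrization argument used there. Comparing probabilities by changing a few steps, with exponentially small errors, is in the spirit of the ratio limit theorems of Chung and Erd\H{o}s~\cite{CE} and Stone~\cite{Stone}. The extraction of a Bernoulli part goes back to Mineka~\cite{Mineka}.

\section{Regular variation of the potential measure}\label{sec:pot}

Throughout, $\Vcal$ is a separable real or complex Banach algebra with a unit of norm one. We write $\Ecal$ for a separable Banach left module over $\Vcal$, so that $1x=x$ and $\|gx\|\le\|g\|\|x\|$. One may take $\Ecal=\Vcal$, or let $\Vcal$ be an algebra of operators on $\Ecal$. The constants $c,C>0$ may change from line to line, and $\ell=\log t$.

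Let $A,A_1,A_2,\dots$ be i.i.d.\ in $\Vcal$, and let $\Pi_0=1$, $\Pi_n=A_1\cdots A_n$. Put
\[
k(s)=\lim_{n}\bigl(\E\|\Pi_n\|^s\bigr)^{1/n}=\inf_{n\ge1}\bigl(\E\|\Pi_n\|^s\bigr)^{1/n}
\]
if $\E\|A\|^s<\infty$, and $k(s)=\infty$ otherwise. We always assume that
\[
\alpha=\sup\{s>0:k(s)<1\}\in(0,\infty).
\]
The potential measure and its tail are
\[
G=\sum_{n\ge0}\P[\Pi_n\in\cdot\,],\qquad V(t)=\sum_{n\ge0}\P[\|\Pi_n\|>t].
\]
Since $k(s)^{1/s}$ is non-decreasing, for $0<s<\alpha$ the moments $\E\|\Pi_n\|^s$ decay exponentially, and so
\begin{equation}\label{eq:mom}
\int\|g\|^s\,G(\ud g)<\infty,\qquad V(t)\le C_st^{-s}\quad(t>0).
\end{equation}

\begin{lem}\label{lem:index}
Suppose that $\E\|A\|^\beta<\infty$ for some $\beta>\alpha$. Then $k(\alpha)=1$ and
\begin{equation}\label{eq:low}
t^{-\alpha-\delta}=o(V(t))\qquad\text{for every }\delta>0.
\end{equation}
Moreover, $\sum_{n\le\eta_0\ell}\P[\|\Pi_n\|>t]=o(V(t))$ for some $\eta_0>0$.
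\end{lem}

\begin{proof}
The function $\log k$ is convex on $(0,\beta]$, negative on $(0,\alpha)$, and finite and non-negative on $(\alpha,\beta]$. Hence it is continuous on $(0,\beta)$, vanishes at $\alpha$, and increases strictly beyond $\alpha$.

Take $s\in(\alpha,\beta)$ at which $\log k$ has a derivative $m>0$, and let $0<\eta<m$. Markov's inequality with exponents $s\pm h$, for small $h$, gives
\[
\E\bigl[\|\Pi_n\|^s;\ |\log\|\Pi_n\|-mn|>\eta n\bigr]=o(k(s)^n).
\]
As $\E\|\Pi_n\|^s\ge k(s)^n\ge1$, for large $n$ we get $\P[\|\Pi_n\|\ge e^{(m-\eta)n}]\ge\frac12e^{-s(m+\eta)n}$. Choose $n=\lfloor\ell/(m-\eta)\rfloor+1$, with $s$ close to $\alpha$ and then $\eta$ small, to obtain~\eqref{eq:low}. The last claim follows from~\eqref{eq:low} and $\P[\|\Pi_n\|>t]\le t^{-\beta}(\E\|A\|^\beta)^n$.
\end{proof}

For $F\subseteq\Vcal\setminus\{0\}$ consider the open set
\[
F^\eps=\{\zeta g+y:\ g\in F,\ \zeta\text{ a scalar with }|\zeta|=1,\ \|y\|<\eps\|g\|\}.
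\]

\begin{df}
We call $G$ \emph{asymptotically homogeneous} if $V>0$ and, for all $z>0$ and $\eps\in(0,1)$, there is $t_0$ such that
\begin{equation}\label{eq:H}
G(F)\le(1+\eps)z^\alpha G(zF^\eps)+\eps V(t)
\end{equation}
for all $t\ge t_0$ and all Borel sets $F\subseteq\{\|g\|>t\}$.
\end{df}

For $L\ge1$ let $\Ccal_L(\Ecal)$ be the class of $L$-Lipschitz functions $f\colon\Ecal\to[0,1]$ that vanish on the ball of radius $1/L$ and satisfy $f(\zeta x)=f(x)$ for $|\zeta|=1$. For $y\in\Ecal$ write
\[
G_tf(y)=\int f(gy/t)\,G(\ud g),\qquad
W_t(y)=\int_{\|g\|>t}\frac{\|gy\|^\alpha}{\|g\|^\alpha}\,G(\ud g).
\]

\begin{lem}\label{lem:test}
Let $G$ be asymptotically homogeneous. Then $V$ is regularly varying with index $-\alpha$ and, for every $\delta>0$,
\begin{equation}\label{eq:potter}
V(\rho t)\le C\max(\rho^{-\alpha-\delta},\rho^{-\alpha+\delta})V(t),\qquad t\ge1,\ \rho>0.
\end{equation}
Furthermore, the following statements hold.
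\begin{itemize}
\item[(i)] For fixed $y$, $z$ and $L$, $G_{zt}f(y)-z^{-\alpha}G_tf(y)=o(V(t))$ uniformly in $f\in\Ccal_L(\Ecal)$.
\item[(ii)] If $f=h(\|\cdot\|)\in\Ccal_L(\Ecal)$ and $\hat h=\int_0^\infty h(\rho)\alpha\rho^{-\alpha-1}\ud\rho$, then $G_tf(y)=\hat h\,W_t(y)+o(V(t))$.
\item[(iii)] Let $\lambda=\min(1,\alpha/2)$ and $0<\delta<\lambda$. For all $t\ge1$, $f\in\Ccal_L(\Ecal)$ and $y,y'\in\Ecal$, both $|G_tf(y)-G_tf(y')|$ and $|W_t(y)-W_t(y')|$ are at most
\[
C\|y-y'\|^\lambda(1+\|y\|+\|y'\|)^{\alpha-\lambda+\delta}\,V(t).
\]
\end{itemize}
\end{lem}

\begin{proof}
Apply~\eqref{eq:H} to $F=\{\|g\|>t\}$ with $z/(1-\eps)$ in place of $z$, and let $\eps\to0$. This gives $\liminf V(zt)/V(t)\ge z^{-\alpha}$ for every $z>0$. The same bound for $1/z$ yields regular variation. For $\rho t\ge1$, \eqref{eq:potter} is Potter's bound~\cite[Theorem 1.5.6]{BGT}. For $\rho t<1$ it follows from~\eqref{eq:mom} and $V(t)\ge ct^{-\alpha-\delta}$.

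Let $f\in\Ccal_L(\Vcal)$, $u\in(0,1)$ and $F_u=\{g:f(g/t)>u,\ \|g\|\le Mt\}$. Every $g\in zF_u^\eps$ satisfies $f(g/(zt))>u-LM\eps$ and $\|g\|>z(1-\eps)t/L$. We apply~\eqref{eq:H} at the level $t/L$ and integrate over $u$. For $\eps<1/2$ this gives
\[
\int f(g/t)\,G(\ud g)\le z^\alpha\int f(g/(zt))\,G(\ud g)+V(Mt)+C(1+M)\eps V(t).
\]
Let $t\to\infty$, $\eps\to0$ and $M\to\infty$, and repeat with $1/z$. We find that
\begin{equation}\label{eq:scal}
\int f(g/(zt))\,G(\ud g)=z^{-\alpha}\int f(g/t)\,G(\ud g)+o(V(t))
\end{equation}
uniformly in $f\in\Ccal_L(\Vcal)$. Applied to $g\mapsto f(gy)$, this proves (i).

For (ii), let $\nu_t$ be the image of $G/V(t)$, restricted to $g\ne0$, under
\[
g\mapsto(v,\rho)=(\|gy\|/\|g\|,\ \|g\|/t)\in[0,\|y\|]\times(0,\infty).
\]
By regular variation of $V$, every sequence $t_j\to\infty$ has a subsequence along which $\nu_t$ converges to some $\nu$, when tested on bounded continuous functions vanishing for small $\rho$. By~\eqref{eq:scal}, $\nu$ is homogeneous in $\rho$, so $\nu=\sigma(\ud v)\,\alpha\rho^{-\alpha-1}\ud\rho$. Thus $G_tf(y)/V(t)$ and $\hat hW_t(y)/V(t)$ have the same limit $\hat h\int v^\alpha\sigma(\ud v)$ along the subsequence.

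For (iii), put $r=1+\|y\|+\|y'\|$. Then
\begin{equation}\label{eq:dom}
|G_tf(y)-G_tf(y')|\le(L\|y-y'\|)^\lambda\int_{\|g\|>t/(Lr)}(\|g\|/t)^\lambda\,G(\ud g).
\end{equation}
By~\eqref{eq:potter} and a dyadic decomposition, the integral is at most $Cr^{\alpha-\lambda+\delta}V(t)$. For $W_t$ use $|a^\alpha-b^\alpha|\le C|a-b|^\lambda\max(a,b)^{\alpha-\lambda}$.
\end{proof}

\section{Markov chains}\label{sec:MC}

\subsection{The transition kernel}

Let $(A_n,B_n)$ be i.i.d.\ copies of a pair $(A,B)$ in $\Vcal\times\Ecal$, and consider the chain $X_{n+1}=A_{n+1}X_n+B_{n+1}$. If $\E\|B\|^s<\infty$ for some $s\in(0,\alpha)$, then
\[
X=\sum_{n\ge1}\Pi_{n-1}B_n
\]
converges almost surely, $\E\|X\|^s<\infty$, and the law of $X$ is the unique stationary law. In expressions such as $AX+B$, the pair $(A,B)$ is independent of $X$.

\begin{as}\label{as:B}
\leavevmode
\begin{itemize}
\item[(i)] \textbf{Moments:} $\E\|B\|^\beta<\infty$ for some $\beta>\alpha$.
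\item[(ii)] \textbf{Non-degeneracy:} There are $c_0>0$ and two copies $X',X''$ of $X$, possibly dependent, such that
\[
\P\bigl[\|g(X'-X'')\|\ge c_0\|g\|\bigr]\ge c_0
\]
for every finite product $g$ of elements of $\supp A$.
\end{itemize}
\end{as}

For matrices acting on $\mathbb{R}^d$, condition (ii) holds unless $X$ lies in an affine hyperplane. For $\Ecal=\Vcal$ it holds, with independent copies, if $\supp X$ contains two points with an invertible difference. This is easy to check. If $(a,b)\in\supp(A,B)$, then $\supp X$ is invariant under $x\mapsto ax+b$, so it contains $(1-a)^{-1}b$ whenever $a$ has spectral radius less than one.

We need some notation for the assumption on $A$. A law on $\mathbb{R}$ is \emph{lattice} if it is concentrated on a set $b+h\mathbb{Z}$. Let $\Omega_p$ be the event that $\Pi_p\ne0$ and the conditional law of $\log\|\Pi_p\|$ given $\Pi_p/\|\Pi_p\|$ is lattice.

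If $\Vcal$ is complex and commutative, call a character $\ph$ \emph{critical} when $\E|\ph(A)|^\alpha=1$. Let $K_\ph$ be the set of characters $\ph'$ with $|\ph'(A)|=|\ph(A)|$ almost surely. The elements that vanish near $K_\ph$ form the ideal
\[
J_\ph=\{y:\text{ for each }\ph'\in K_\ph\text{ there is }w\text{ with }wy=0,\ \ph'(w)\ne0\}.
\]
Note that $J_\ph\subseteq\ker\ph$. The \emph{local algebra} is $\Vcal_\ph=\Vcal/\operatorname{cl}(J_\ph)$.

\begin{as}\label{as:A}
For some $\beta>\alpha$, one of the following holds.
\begin{itemize}
\item[(R)] \textbf{Non-lattice radius:} $\E\|A\|^\beta<\infty$, and $\E[\|\Pi_p\|^\alpha;\Omega_p]<1$ for some $p\ge1$.
\item[(T)] \textbf{Heavy-tailed radius:} $A=R\Theta$, where $R>0$ is independent of $\Theta\in\Vcal$ and regularly varying with index $\alpha$, $\E R^\alpha<\infty$, and $0<\E\|\Theta\|^\beta<\infty$.
\item[(C)] \textbf{Commutative case:} $\Vcal$ is complex and commutative, and $\E\|A\|^\beta<\infty$. For every critical $\ph$, the unimodular scalars and the elements of $\supp A$ that are invertible in $\Vcal_\ph$ generate a group whose closure in $\Vcal_\ph$ contains all positive scalars.
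\end{itemize}
\end{as}

\begin{example}
Let $a_1,\dots,a_d$ be linearly independent elements of any $\Vcal$, and let $A=\sum_i\xi_ia_i$, where $(\xi_1,\dots,\xi_d)$ has a density. Then $\P[\Omega_1]=0$, so (R) reduces to the moment condition. The $a_i$ may be shifts, composition operators or triangular matrices. The same applies to $A=R\Theta$ with an independent scalar $R>0$ such that $\log R$ is non-lattice.
\end{example}

\begin{example}
Let $\Vcal$ be $C(T)$, for a compact metric space $T$, or the convolution algebra $\ell^1(\mathbb{Z}^d)$. In both algebras, an element whose Gelfand transform vanishes at a point is a limit of elements whose transforms vanish near that point; for $\ell^1(\mathbb{Z}^d)$ see~\cite[Chapter 7]{Rudin}. If $K_\ph=\{\ph\}$ for every critical $\ph$, then $\Vcal_\ph=\mathbb{C}$. The group condition in (C) is then Goldie's scalar condition: given $\ph(A)\neq0$, the variable $\log|\ph(A)|$ is not concentrated on any $h\mathbb{Z}$. For $C(T)$, no regularity of the paths beyond continuity is required.
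\end{example}

\subsection{Regular variation in the products}

Under (R) and (C), a product of norm larger than $t$ typically has at least $\eta_0\ell$ factors. We change a bounded number of them so as to multiply the product by approximately $z$. This changes the probability by the factor $z^{-\alpha}$, up to an error $t^{-\alpha}e^{-cn}$, and by~\eqref{eq:low} the error is negligible. We never need to know the direction of the product.

\begin{lem}\label{lem:flip}
Suppose that $k(\alpha)\le1$ and $\E[\|\Pi_p\|^\alpha;\Omega_p]<1$ for some $p$. For $z>0$ and $\eps\in(0,1)$ there are $c,C>0$ such that
\[
\P[\Pi_n\in F]\le(1+\eps)z^\alpha\,\P[\Pi_n\in zF^\eps]+Ct^{-\alpha}e^{-cn}
\]
for all $n$, all $t>0$ and all Borel sets $F\subseteq\{\|g\|>t\}$.
\end{lem}

\begin{proof}
Disintegrate the finite measure
\[
\E\bigl[\|\Pi_p\|^\alpha;\ \Pi_p/\|\Pi_p\|\in\ud\theta,\ \log\|\Pi_p\|\in\ud x\bigr]=Q(\ud\theta)\,Q_\theta(\ud x),
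\]
where the $Q_\theta$ are probability measures. By assumption, the set of $\theta$ with $Q_\theta$ lattice has $Q$-measure less than one.

Split $\Pi_n$ into $J=\lfloor n/p\rfloor$ blocks of length $p$ and a remainder $Y$. Put $u=\theta_1\cdots\theta_JY$, and let $S$ be a sum of independent variables with laws $Q_{\theta_1},\dots,Q_{\theta_J}$. Define
\[
f_1(x)=e^{-\alpha x}\1_F(e^xu),\qquad f_2(x)=e^{-\alpha x}\1_{zF^\eps}(e^xu).
\]
Integrating $\E f_1(S)$ and $\E f_2(S)$ against $Q^{\otimes J}$ and the law of $Y$ gives $\P[\Pi_n\in F]$ and $\P[\Pi_n\in zF^\eps]$. Integrating $\|u\|^\alpha$ gives $\E\|\Pi_n\|^\alpha\le e^{o(n)}$. Both $f_1$ and $f_2$ are bounded by $C(\|u\|/t)^\alpha$ and, for small $\eta>0$,
\begin{equation}\label{eq:shift}
f_1(x)\le z^\alpha e^{\alpha\eta}f_2(x+d)\qquad\text{whenever }|d-\log z|<\eta.
\end{equation}

\emph{Step 1: good directions.} If $Q_\theta$ is non-lattice, the differences of points of its support generate a dense subgroup of $\mathbb{R}$. So there are $r\ge1$, a rational $q>0$, and intervals $I_i,I_i'$, $i\le r$, with rational endpoints, such that
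\[
Q_\theta(I_i)\ge q,\quad Q_\theta(I_i')\ge q,\quad\sum_{i\le r}(I_i'-I_i)\subseteq(\log z-\eta,\log z+\eta).
\]
These data partition the non-lattice directions into countably many cells. Call finitely many cells good, chosen so that the set $D$ of all other directions has $Q(D)<1$.

For $x\in(0,1)$, the sequences with fewer than $\eta'J$ good terms have $Q^{\otimes J}$-measure at most $x^{-\eta'J}(Q(D)+xQ(D^c))^J$. This is at most $e^{-cJ}$ if first $x$ and then $\eta'$ are chosen small. Since $\|u\|\le\|Y\|$, these sequences contribute at most $Ct^{-\alpha}e^{-cn}$.

\emph{Step 2: a Bernoulli part.} Every other sequence contains at least $\lfloor cJ\rfloor$ disjoint groups of $r$ terms from one good cell, where $r$ belongs to the data of that cell. The joint law of the summands of $S$ in one group dominates $q^r(\mu+\mu')/2$, where $\mu$ and $\mu'$ are this law conditioned on $\prod_iI_i$ and on $\prod_iI_i'$. With probability $q^r$ we may therefore sample from both $\mu$ and $\mu'$ and let a fair coin choose between them. Hence
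\[
S\stackrel{d}{=}S_0+\sum_{i\le M}\omega_id_i,\qquad|d_i-\log z|<\eta,
\]
where $M$ is binomial with parameters $\lfloor cJ\rfloor$ and $q^r$, and given $S_0$, $M$ and the $d_i$, the vector $\omega$ is uniform on $\{0,1\}^M$.

\emph{Step 3: changing one coin.} Let $|\omega|=\sum_i\omega_i$. Summing~\eqref{eq:shift} over the edges of the cube gives, conditionally,
\[
\E[f_1(S)(M-|\omega|)]\le z^\alpha e^{\alpha\eta}\,\E[f_2(S)|\omega|].
\]
By Hoeffding's inequality, $\bigl|2|\omega|-M\bigr|\le\eta M$ outside an event of conditional probability at most $2e^{-\eta^2M/2}$. Since $\E e^{-\eta^2M/2}\le Ce^{-cJ}$,
\[
\E f_1(S)\le\frac{1+\eta}{1-\eta}\,e^{\alpha\eta}z^\alpha\,\E f_2(S)+C(\|u\|/t)^\alpha e^{-cJ}.
\]
It remains to take $\eta$ small and integrate.
\end{proof}

\begin{prop}\label{prop:RT}
Under (R) or (T), the measure $G$ is asymptotically homogeneous.
\end{prop}

\begin{proof}
Under (R), sum the inequality of Lemma~\ref{lem:flip} over $n>\eta_0\ell$ and use Lemma~\ref{lem:index}.

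Assume (T). Now~\eqref{eq:low} follows from $V(t)\ge\P[\|A\|>t]$. Let $k_\Theta$ be the function $k$ for $\Theta$. It is log-convex, hence continuous on $(0,\beta)$, and $k(s)=\E[R^s]k_\Theta(s)$ for $s\le\alpha$. Therefore $k(\alpha)\le1$. Regular variation makes $\log R$ non-lattice, so $\P[\Omega_1]=0$. For any $\eta>0$, Lemma~\ref{lem:flip} thus takes care of the terms $n>\eta\ell$.

Let $n\le\eta\ell$, $\xi_i=\log R_i$ and $S=\xi_1+\dots+\xi_n$. Markov's inequality gives
\[
\P[\|\Pi_n\|>t,\ S\le\ell/2]\le t^{-(\alpha+\beta)/2}\bigl(\E R^\alpha\,\E\|\Theta\|^\beta\bigr)^n.
\]
For small $\eta$ the sum of these terms is $o(V(t))$.

Fix a small $\eps'>0$. By regular variation there is $x_0>0$ such that
\begin{equation}\label{eq:int}
\P[\xi_1\in I]\le(1+\eps')z^\alpha\,\P[\xi_1\in I+\log z]
\end{equation}
for all $I=(x,x+\eps']$ with $x\ge x_0$. Define the weights
\[
p_i=\frac{(\xi_i-x_0)_+}{\max\{\ell/4,\ \sum_{j\le n}(\xi_j-x_0)_+\}}.
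\]
If $\eta x_0\le1/4$, then $\sum_ip_i=1$ on $\{S>\ell/2\}$. Let $p_i^*$ be the largest value of $p_i$ obtained by moving $\xi_i$ alone by at most $d=|\log z|+1$. Then
\[
\sum_{i\le n}p_i^*\le\frac{1+4\eta d}{1-4d/\ell}.
\]
Condition on everything except $\xi_i$, cut $(x_0,\infty)$ into intervals of length $\eps'$, and apply~\eqref{eq:int} to each of them. This gives
\[
\E[p_i;\ \Pi_n\in F]\le(1+\eps')z^\alpha\,\E[p_i^*;\ \Pi_n\in zF^\eps].
\]
Summing over $i$ and $n$, with $\eps'$ and then $\eta$ small, proves~\eqref{eq:H}.
\end{proof}

Under (C) the direction of a product may determine its norm, so the previous argument does not apply. We use instead the symmetry of the product in its factors. We start with a pathwise spectral radius bound; for finite commuting families compare M\"uller~\cite{Muller}.

\begin{lem}\label{lem:gelfand}
Let $\Vcal$ be complex and commutative, and $\E\|A\|^\alpha<\infty$. For every $\eps>0$ there are a finite set $\Phi$ of characters, a constant $C$, and a Borel function $e\ge0$ with $\E e(A)^\alpha<\eps$, such that
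\[
\|a_1\cdots a_n\|\le C\sum_{\ph\in\Phi}\prod_{i\le n}\bigl(|\ph(a_i)|+e(a_i)\bigr)
\]
for all $n$ and $a_1,\dots,a_n\in\Vcal$.
\end{lem}

\begin{proof}
Fix $b_1,\dots,b_r\in\Vcal$ and $\eta>0$, and write $b^\kappa=\prod_jb_j^{\kappa_j}$. We claim that for all but finitely many multi-indices $\kappa$,
\begin{equation}\label{eq:mono}
\|b^\kappa\|\le\max_\ph\prod_j(|\ph(b_j)|+\eta)^{\kappa_j}.
\end{equation}
Otherwise it fails along a sequence with $|\kappa|\to\infty$ and $\kappa/|\kappa|\to p$. For an integer $D$ let $\nu_j=(\lceil Dp_j\rceil-1)_+$. Eventually $b^\kappa$ is $(b^\nu)^{\lfloor|\kappa|/D\rfloor}$ times at most $(r/D+o(1))|\kappa|$ further factors. Gelfand's formula for $b^\nu$ gives
\[
\limsup\frac{\log\|b^\kappa\|}{|\kappa|}\le\max_\ph\sum_j\frac{\nu_j}{D}\log\bigl(|\ph(b_j)|+\eta/2\bigr)+O(1/D).
\]
As $D\to\infty$, the right side tends to a number strictly smaller than $\max_\ph\sum_jp_j\log(|\ph(b_j)|+\eta)$, a contradiction.

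Hence~\eqref{eq:mono} holds for all $\kappa$ up to a constant factor. Replacing $\eta$ by $2\eta$, we may restrict the maximum to a finite set $\Phi$. Now choose a Borel map $b\colon\Vcal\to\Vcal$ with finitely many values $b_1,\dots,b_r$ and with $\E\|A-b(A)\|^\alpha$ small. Expand $\prod_i\bigl(b(a_i)+(a_i-b(a_i))\bigr)$ and apply the bound to each monomial. The claim follows with $e(a)=2\|a-b(a)\|+2\eta$.
\end{proof}

Assume (C), and put $\varrho(\ph)=\E|\ph(A)|^\alpha\le k(\alpha)=1$. If $\varrho(\ph)>0$, let
\[
P_\ph=\E[|\ph(A)|^\alpha;\ A\in\cdot\,]/\varrho(\ph).
\]
The character space is compact and metrizable. By dominated convergence, $\varrho$ is continuous and $P_\ph$ is continuous in total variation. For a Borel map $\psi\colon\Vcal\to[0,1]^D$ write $\bar\psi_n=n^{-1}\sum_{i\le n}\psi(A_i)$ and $P_\ph\psi=\int\psi\,\ud P_\ph$.

\begin{lem}\label{lem:LD}
Assume (C). Let $I$ be a proper closed ideal. Let $Z\subseteq\mathbb{R}^D$ be a closed set that does not contain $P_\ph\psi$ for any critical $\ph$ vanishing on $I$. Then
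\[
\E\bigl[\|\Pi_n\|_{\Vcal/I}^\alpha;\ \bar\psi_n\in Z\bigr]\le Ce^{-cn}.
\]
\end{lem}

\begin{proof}
By compactness there is $d>0$ such that each character $\ph$ of $\Vcal/I$ either has $\varrho(\ph)\le1-d$, or has $P_\ph\psi$ at distance at least $d$ from $Z$ in the maximum norm. In the second case
\[
\1_Z(\bar\psi_n)\le\sum_{j\le D}\sum_\pm\prod_{i\le n}w_j^\pm(A_i),\qquad
w_j^\pm=\exp\bigl(\pm4d(\psi_j-P_\ph\psi_j)-4d^2\bigr),
\]
and $\E[|\ph(A)|^\alpha w_j^\pm(A)]\le e^{-2d^2}$ by Hoeffding's lemma. In the first case we use the single weight $w=1$.

All these weights $w$ are uniformly bounded. So if $\E e(A)^\alpha$ is small enough, then $\E[(|\ph(A)|+e(A))^\alpha w(A)]\le e^{-c}$ for all $\ph$ and the corresponding $w$. Apply Lemma~\ref{lem:gelfand} in $\Vcal/I$.
\end{proof}

\begin{prop}\label{prop:C}
Under (C), the measure $G$ is asymptotically homogeneous.
\end{prop}

\begin{proof}
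Fix $z$ and $\eps$, and let $\eta>0$ be small in terms of $z$, $\eps$ and $\alpha$.

\emph{Step 1: two words.} Let $\ph$ be critical. By (C) there are products $g=g_1\cdots g_p$ and $h=h_1\cdots h_q$ of elements of $\supp A\setminus\ker\ph$, an element $w$ representing the inverse of $h$ in $\Vcal_\ph$, a unimodular $\zeta$, and $y_1,y_2\in J_\ph$ such that
\begin{equation}\label{eq:words}
\|1-wh-y_1\|<\eta,\qquad\|wg-\zeta z-y_2\|<\eta.
\end{equation}
Choose balls $U_i$ around $g_i$ and $H_i$ around $h_i$ so small that~\eqref{eq:words} persists when the factors vary in them. Let $g'$ and $h'$ be products of independent copies of $A$ conditioned to lie in $U_1,\dots,U_p$ and in $H_1,\dots,H_q$, independent of $(A_n)$. Applying $\ph$ to~\eqref{eq:words} gives
\begin{equation}\label{eq:ratio}
|\ph(g')|\le\frac{z+\eta}{1-\eta}\,|\ph(h')|.
\end{equation}
Since $g'-\zeta zh'=g'(1-wh')+(wg'-\zeta z)h'$, every $x\in\Vcal$ satisfies
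\[
\|xg'-\zeta z\,xh'\|\le\eta\|xg'\|+\eta\|xh'\|+C_\ph(\|xy_1\|+\|xy_2\|).
\]
As $\eta$ is small and $F\subseteq\{\|\cdot\|>t\}$, it follows that
\begin{equation}\label{eq:incl}
xh'\in F,\quad C_\ph(\|xy_1\|+\|xy_2\|)\le\eta t\quad\Longrightarrow\quad xg'\in zF^\eps.
\end{equation}

\emph{Step 2: localization.} If $y_i\neq0$, let $I_i=\{v:vy_i=0\}$, so that $\|xy_i\|\le\|y_i\|\|x\|_{\Vcal/I_i}$. The critical characters vanishing on $I_i$ form a compact set. It is disjoint from $K_\ph$ by the definition of $J_\ph$, so $P_{\ph'}\ne P_\ph$ for each of its members $\ph'$. By compactness, finitely many Borel sets suffice to distinguish $P_\ph$ from all these $P_{\ph'}$.

Let $\psi$ be the vector of the indicators of these sets and of the balls $U_i$, $H_i$. Let $O_\ph$ be a small open ball around $P_\ph\psi$. By Lemma~\ref{lem:LD},
\begin{equation}\label{eq:loc}
\P\bigl[C_\ph(\|\Pi_ny_1\|+\|\Pi_ny_2\|)>\eta t,\ \bar\psi_n\in O_\ph\bigr]\le Ct^{-\alpha}e^{-cn}.
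\end{equation}
We also take $O_\ph$ so small that, on $\{\bar\psi_n\in O_\ph\}$, the product of the empirical frequencies of the $H_i$ is within a factor $1\pm\eta$ of $\prod_iP_\ph(H_i)>0$, and likewise for the $U_i$.

The critical set is compact. So we can select finitely many $\ph$, merge their maps into a single $\psi$, and regard the $O_\ph$ as open cylinders that cover $\{P_{\ph'}\psi:\ph'\text{ critical}\}$. Take Lipschitz functions $\chi_\ph\ge0$, vanishing outside $O_\ph$, whose sum is at most one and equals one near this compact set. Lemma~\ref{lem:index}, and Lemma~\ref{lem:LD} with $I=\{0\}$, give
\begin{equation}\label{eq:part}
G(F)\le\sum_\ph\sum_{n>\eta_0\ell}\E[\chi_\ph(\bar\psi_n);\ \Pi_n\in F]+o(V(t)),
\end{equation}
uniformly in $F$.

\emph{Step 3: exchanging the words.} Both $\Pi_{n+q}$ and $\bar\psi_{n+q}$ are symmetric functions of $A_1,\dots,A_{n+q}$. Given the unordered sample, the probability that $A_{n+i}\in H_i$ for all $i\le q$ is the product of the empirical frequencies, up to $O(1/n)$. Also $\chi_\ph(\bar\psi_{n+q})=\chi_\ph(\bar\psi_n)+O(1/n)$, and $\prod_iP_\ph(H_i)/\P[A\in H_i]=\E|\ph(h')|^\alpha$. Hence, for large $n$ and every Borel set $F'$,
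\begin{multline*}
\E[\chi_\ph(\bar\psi_n);\Pi_nh'\in F']
=(1+\vartheta)\,\E|\ph(h')|^\alpha\;\E[\chi_\ph(\bar\psi_{n+q});\Pi_{n+q}\in F']\\
+O(1/n)\,\P[\Pi_{n+q}\in F'],
\end{multline*}
where $|\vartheta|\le2\eta$. The same holds for $g'$, with $p$ in place of $q$. By~\eqref{eq:incl} and~\eqref{eq:loc},
\[
\E[\chi_\ph(\bar\psi_n);\Pi_nh'\in F]\le\E[\chi_\ph(\bar\psi_n);\Pi_ng'\in zF^\eps]+Ct^{-\alpha}e^{-cn}.
\]
Combine these relations with~\eqref{eq:ratio} and insert the result into~\eqref{eq:part}. We get
\[
G(F)\le\frac{1+2\eta}{1-2\eta}\Bigl(\frac{z+\eta}{1-\eta}\Bigr)^{\alpha}G(zF^\eps)+\frac C\ell\bigl(G(F)+G(zF^\eps)\bigr)+o(V(t)),
\]
which implies~\eqref{eq:H}.
\end{proof}

\subsection{Regular variation of the stationary distribution}

For $t\ge1$ let $\tau=\inf\{n:\|\Pi_n\|>t\}$. Submultiplicativity of the norm and the strong Markov property give
\begin{equation}\label{eq:markov}
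V(zt)\le\E\bigl[V(zt/\|\Pi_\tau\|);\ \tau<\infty\bigr],\qquad z\ge1.
\end{equation}

\begin{lem}\label{lem:lower}
Let $G$ be asymptotically homogeneous, let $B$ have a finite moment of some positive order, and let Assumption~\ref{as:B}(ii) hold. Then $V(t)=O(\P[\|X\|>t])$.
\end{lem}

\begin{proof}
By~\eqref{eq:markov}, \eqref{eq:mom} and~\eqref{eq:potter}, for $M\ge1$,
\begin{align*}
V(t)&\le CM^{\alpha/2}\,\P[\tau<\infty]+C\int_{\|g\|>Mt}(\|g\|/t)^{\alpha/2}\,G(\ud g)\\
&\le CM^{\alpha/2}\,\P[\tau<\infty]+CM^{-\alpha/4}V(t).
\end{align*}
A large $M$ gives $V(t)\le C\P[\tau<\infty]$.

Take $(X',X'')$ independent of the pairs $(A_n,B_n)$. On $\{\tau<\infty\}$, replace the part of the series $X$ after time $\tau$ by $\Pi_\tau X'$, or by $\Pi_\tau X''$. Both resulting sums have the law of $X$, and they differ by $\Pi_\tau(X'-X'')$. Hence $2\P[\|X\|>c_0t/2]\ge c_0\P[\tau<\infty]$. The claim follows because $V$ is regularly varying.
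\end{proof}

We are ready for the main result. For $\theta\in\Vcal$ with $\|\theta\|=1$ put
\[
\Gamma(\theta)=\E\bigl[\|\theta(AX+B)\|^\alpha-\|\theta AX\|^\alpha\bigr].
\]

\begin{thm}\label{thm:main}
Let Assumptions~\ref{as:B} and~\ref{as:A} hold.
\begin{itemize}
\item[(a)] The variable $\|X\|$ is regularly varying with index $\alpha$. The function $\Gamma$ is bounded and, as $t\to\infty$,
\[
\P[\|X\|>t]\sim\sum_{n\ge0}\E\Bigl[\Gamma\Bigl(\frac{\Pi_n}{\|\Pi_n\|}\Bigr);\ \|\Pi_n\|>t\Bigr]\asymp\sum_{n\ge0}\P[\|\Pi_n\|>t].
\]
\item[(b)] For all $z>0$ and $L\ge1$,
\[
\sup_{f\in\Ccal_L(\Ecal)}\bigl|\E f(X/(zt))-z^{-\alpha}\E f(X/t)\bigr|=o(\P[\|X\|>t]).
\]
\item[(c)] In the cases (R) and (C), $\liminf t^\alpha\P[\|X\|>t]>0$. In these cases $t^\alpha\P[\|X\|>t]$ is bounded if and only if $\sup_n\E\|\Pi_n\|^\alpha<\infty$.
\end{itemize}
\end{thm}

\begin{proof}
By Propositions~\ref{prop:RT} and~\ref{prop:C}, Lemma~\ref{lem:test} applies. Take $\Pi_n$, $(A,B)$ and $X$ independent. Then $\Pi_n(AX+B)$ has the law of $\Pi_nX$, and $\Pi_nAX$ has the law of $\Pi_{n+1}X$. The series $\sum_n\E f(\Pi_nX/t)$ converges by~\eqref{eq:mom}, so telescoping gives
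\begin{equation}\label{eq:goldie}
\E f(X/t)=\E\bigl[G_tf(AX+B)-G_tf(AX)\bigr].
\end{equation}
By Lemma~\ref{lem:test}(iii), the integrand, and the corresponding difference for $W_t$, are bounded by $V(t)$ times
\[
C\|B\|^\lambda\bigl(1+\|A\|\|X\|+\|B\|\bigr)^{\alpha-\lambda+\delta}.
\]
This variable is integrable for small $\delta$. Indeed, $\|A\|$ and $\|X\|$ have all moments of order less than $\alpha$, and H\"older's inequality applies because $(\alpha-\lambda)\beta/(\beta-\lambda)<\alpha$. The same bound shows that $\Gamma$ is bounded.

Let $W(t)=\E[W_t(AX+B)-W_t(AX)]$. This is the first series in (a), and $W(t)=O(V(t))$. Lemma~\ref{lem:test}(ii) and dominated convergence give
\[
\E h(\|X\|/t)=\hat h\,W(t)+o(V(t)).
\]
Approximating $\1_{(z,\infty)}$ from both sides by Lipschitz functions $h$, we obtain
\[
\P[\|X\|>zt]=z^{-\alpha}W(t)+o(V(t)),\qquad z>0.
\]
Together with Lemma~\ref{lem:lower} this proves (a). Part (b) follows in the same way from Lemma~\ref{lem:test}(i), applied along any sequences $t_j\to\infty$ and $f_j\in\Ccal_L(\Ecal)$.

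For (c), put $v(y)=e^{\alpha y}V(e^y)$ for $y\geq0$, and $w_n=\E\|\Pi_n\|^\alpha$. By~\eqref{eq:markov} and~\eqref{eq:potter}, for $z,t\ge1$,
\begin{align*}
V(zt)&\le CV(z)\,\E[(\|\Pi_\tau\|/t)^\beta;\tau<\infty]\\
&\le CV(z)\,\E\|A\|^\beta\int_{\|g\|\le t}(\|g\|/t)^\beta\,G(\ud g)\le C_1V(z)V(t).
\end{align*}
So $C_1v$ is submultiplicative. If $C_1v(y)<1$ for some $y>0$, then $v(jy)$ would decay exponentially in $j$, contradicting~\eqref{eq:low}. This proves the lower bound.

Next,
\[
\alpha\int_0^\ell v(y)\,\ud y=\sum_{n\ge0}\E\bigl[(\min(\|\Pi_n\|,t)^\alpha-1)_+\bigr].
\]
The $n$th term is at most $\min(w_n,t^{\alpha/2}\E\|\Pi_n\|^{\alpha/2})$, and at least $w_n-t^{\alpha-\beta}(\E\|A\|^\beta)^n-\E\|\Pi_n\|^{\alpha/2}$. Therefore
\[
\sum_{n\le c\ell}w_n-C\le\alpha\int_0^\ell v(y)\,\ud y\le\sum_{n\le C\ell}w_n+C,
\]
and $v$ has bounded Ces\`aro means if and only if $(w_n)$ has. Averaging the inequality $2\sqrt{w_n}\le w_j+w_{n-j}$ over $j\le n$ shows that $(w_n)$ is bounded when its means are. The same argument applies to $C_1v$.
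\end{proof}

In the scalar case under (R) or (C), the renewal theorem evaluates $V(t)$, and (a) becomes Goldie's formula. The next example shows that in general one can obtain neither a pure power law nor regular variation of $X$ as an element of $\Ecal$.

\begin{example}\label{ex:volterra}
Let $\Ecal=C[0,1]$, let $Jx(u)=\int_0^ux(r)\,\ud r$, and let $\Vcal$ be the closed algebra of operators generated by $I$ and $J$. Take $B\equiv1$ and $A=R(I+J)$, where $\log R$ is normal with mean $-m<0$ and variance $\sigma^2$. On $C[0,u]$ the norm of $(I+J)^n$ is
\[
b_n=\sum_j\binom nj\frac{u^j}{j!}=\exp\bigl((2+o(1))\sqrt{un}\bigr).
\]
So $\alpha=2m/\sigma^2$, and (R) holds. Resampling $R_1$ gives two copies of $X$ whose difference has constant sign and modulus at least $|R_1-R_1'|$. A positive operator attains its norm at the constant function, so Assumption~\ref{as:B} holds. Since $X$ is positive and increasing, its norm in $C[0,u]$ is $X(u)$.

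With $x=\ell-\log b_n$ and $t$ large, the Gaussian tail bound gives
\[
\P[R_1\cdots R_nb_n>t]\le t^{-\alpha}b_n^\alpha\exp\bigl(-(x-nm)^2/(2n\sigma^2)\bigr).
\]
This is sharp up to a factor $C\sqrt n$ for an $n$ with $|x-nm|\le C$, and such an $n$ exists. Only $n\sim\ell/m$ matter in the sum, so Theorem~\ref{thm:main} yields
\[
\P[X(u)>t]=t^{-\alpha}\exp\Bigl((2\alpha+o(1))\sqrt{u\log t/m}\Bigr),\qquad0<u\le1.
\]
Given $\|X\|>t$, the function $X/\|X\|$ equals one at $u=1$ and tends to zero in probability at every $u<1$. Its conditional laws thus have no weak limit point in $C[0,1]$.
\end{example}

Assumption~\ref{as:A} cannot be replaced by non-arithmeticity of the critical characters, even for bounded commuting coefficients.

\begin{example}\label{ex:lattice}
Let $\Ecal=\Vcal$ be the algebra of power series in commuting variables $a,b$ with the norm
\[
\Bigl\|\sum x_{ij}a^ib^j\Bigr\|=\sum|x_{ij}|\exp\lceil i\sqrt2-j\rceil.
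\]
Let $A$ equal $a$, $b$, $0$ with probabilities $\frac14,\frac14,\frac12$, and let $B=\1_{\{A=0\}}$. Then $k(s)=(e^{s\sqrt2}+e^{-s})/4$, so $0<\alpha<\infty$. Assumption~\ref{as:B} holds because $X$ takes the values $1$ and $b$, and $1-b$ is invertible. Every critical character has $\log|\ph(a)|=\sqrt2$ and $\log|\ph(b)|=-1$, so it is non-arithmetic. But $X$ is the product of the factors before the first zero. Hence $\log\|X\|$ is an integer, and $\|X\|$ is not regularly varying.
\end{example}

\section{Random coefficient linear models}\label{sec:ar}

\subsection{A general setting}

Following~\cite{DM}, we consider $S=\sum_{j\ge1}M_jN_j$ in a Banach algebra $\Vcal$, with i.i.d.\ innovations $N_j$. The coefficients are generated by the map $(m,n)\mapsto a\,mn$, for a constant $a>0$. We define $k$, $\alpha$, $G$ and $V$ from $A=aN$.

\begin{as}\label{as:N}
We have $N=R\Theta$, where $R>0$ and $\Theta\in\Vcal$ are independent, and the following conditions hold.
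\begin{itemize}
\item[(i)] $R$ is regularly varying with index $\alpha_N>0$, and $\E\|\Theta\|^\beta<\infty$ for some $\beta>\alpha_N$.
\item[(ii)] $0\in\supp R$, and $\supp\Theta$ contains an invertible element.
\item[(iii)] $k(s)<1$ for some $s>0$.
\end{itemize}
\end{as}

Conditions (i) and (ii) hold for Student innovations built from a Gaussian $\Theta$ whose support contains an invertible element. Condition (iii) holds if $\E\log\|aN\|<0$. Note that $0<\alpha\le\alpha_N$. For this model, the contraction conditions of~\cite{DM} imply $\alpha>\alpha_N/2$ in the adapted case and $\alpha=\alpha_N$ in the predictable case.

We record two consequences. First, $\supp N$ contains $0$ and an invertible element $n_0$ with $\|an_0\|<1$. Second, $A$ satisfies Assumption~\ref{as:A}. If $\alpha<\alpha_N$, then (R) holds because $\log R$ is non-lattice. If $\alpha=\alpha_N$, then (T) holds. Indeed, $k_\Theta$ is positive on $(0,\beta)$ by (ii), and continuous there. So $\E R^s<1/k_\Theta(s)$ stays bounded as $s\uparrow\alpha_N$, and $\E R^{\alpha_N}<\infty$.

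\subsection{The adapted case}

Let $M_0=1$ and $M_j=aM_{j-1}N_j$. A large innovation enters the series squared, and competes with long runs of moderate ones.

\begin{thm}
Under Assumption~\ref{as:N}, the norm of the adapted series is regularly varying with index $\min(\alpha,\alpha_N/2)$.
\end{thm}

\begin{proof}
Here $S=X$ for $(A,B)=(aN,aN^2)$. The support of $X$ contains $0$ and the invertible element $(1-an_0)^{-1}an_0^2$, so Assumption~\ref{as:B}(ii) holds. Put $\gamma=\alpha_N/2$. If $\alpha<\gamma$, Theorem~\ref{thm:main} applies.

Let $\alpha\ge\gamma$. Then $\|X\|$ has all moments of order less than $\gamma$. Take a non-zero $f=h(\|\cdot\|)\in\Ccal_L(\Vcal)$ with $h$ non-decreasing. It suffices to show that $\E f(X/t)$ is regularly varying with index $-\gamma$, since $h$ can be placed between $\1_{(1+\eps,\infty)}$ and $\1_{(1,\infty)}$ for any $\eps>0$. As in~\cite{DK}, we split~\eqref{eq:goldie} into $\E f(X/t)=U(t)+D(t)$, where
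\[
U(t)=\E G_tf(B),\qquad D(t)=\E[G_tf(AX+B)-G_tf(AX)-G_tf(B)].
\]

\emph{The term $D$.} Let $\lambda=\min(1,\gamma/2)$ and $s=\gamma+\delta$, with $\delta\in(0,\lambda/2)$ small. Put
\[
Y=\min(\|AX\|,\|B\|)^\lambda\bigl(1+\max(\|AX\|,\|B\|)\bigr)^{s-\lambda}.
\]
Then $Y\le C(1+\|N\|)^{\max(2s-\lambda,\,s+\lambda)}(1+\|X\|)^{\max(\lambda,\,s-\lambda)}$. The exponents are less than $\alpha_N$ and $\gamma$ respectively, so $\E Y<\infty$.

If $\alpha>\gamma$, take $s<\alpha$. By~\eqref{eq:dom} and~\eqref{eq:mom} the integrand in $D(t)$ is at most $CYt^{-s}$ in modulus, so $D(t)=O(t^{-s})$. If $\alpha=\gamma$, Lemma~\ref{lem:test}(iii) bounds it by $CYV(t)$. Lemma~\ref{lem:test}(i) and dominated convergence then give
\[
D(t)=O(V(t)),\qquad D(zt)-z^{-\gamma}D(t)=o(V(t)).
\]

\emph{The term $U$.} We have $U(t)=\E u(t/R^2)$, where $u(t)=\E G_tf(a\Theta^2)$. The function $u$ is non-zero, continuous, non-increasing and at most $Ct^{-\gamma/2}$. If $\alpha>\gamma$, then $u(t)=O(t^{-s})$. If $\alpha=\gamma$, then Lemma~\ref{lem:test} gives $u(zt)-z^{-\gamma}u(t)=o(V(t))$. In that case also $u(t)\ge cV(t)$ for large $t$, because $\Theta^2$ is invertible with positive probability, so $u$ is regularly varying with index $-\gamma$.

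We use a theorem of Embrechts and Goldie~\cite{EG}; see also~\cite[Lemma 1.2]{DMikosch}. Let $Z_1,Z_2\ge0$ be independent, with $Z_1$ regularly varying of index $\gamma$ and $Z_2$ not almost surely zero. If $Z_2$ is regularly varying of index $\gamma$, or $\P[Z_2>t]=o(\P[Z_1>t])$, then $Z_1Z_2$ is regularly varying of index $\gamma$.

Apply this to $Z_1=R^2$ and to $Z_2$ with tail $\min(u,1)$. It shows that $\E\min(u(t/R^2),1)$ is regularly varying with index $-\gamma$. The function $r\mapsto(u(1/r)-1)_+$ is continuous, vanishes near zero and is $O(r^{\gamma/2})$. Hence $\E(u(t/R^2)-1)_+/\P[R^2>t]$ has a finite limit. Therefore $U$ is regularly varying with index $-\gamma$.

If $\alpha>\gamma$, then $D=o(U)$ and we are done. If $\alpha=\gamma$, then
\[
\E f(X/(zt))-z^{-\gamma}\E f(X/t)=o(U(t)+V(t)).
\]
Lemma~\ref{lem:lower} gives $V(t)=O(\E f(X/t))$, and hence also $U(t)=O(\E f(X/t))$. This completes the proof.
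\end{proof}

\subsection{The predictable case}

Let $M_1=1$ and $M_{j+1}=aM_jN_j$.

\begin{thm}
Under Assumption~\ref{as:N}, the norm of the predictable series is regularly varying with index $\alpha$, and
\[
\P[\|S\|>t]\asymp\sum_{n\ge1}\P[a^n\|N_1\cdots N_n\|>t].
\]
\end{thm}

\begin{proof}
We have $1+aS=\sum_{n\ge0}\Pi_n$, which is $X$ for $(A,B)=(aN,1)$. Its support contains $1$ and $(1-an_0)^{-1}$, whose difference is invertible. Thus Assumptions~\ref{as:B} and~\ref{as:A} hold, and Theorem~\ref{thm:main} applies. Since $\bigl|a\|S\|-\|X\|\bigr|\le1$, its conclusion passes to $\|S\|$.
\end{proof}

Under Assumption~\ref{as:N}, the gap between the two indices found in~\cite{DM} thus closes exactly when $\alpha\le\alpha_N/2$. For $\alpha<\alpha_N/2$ the two series even have comparable tails, since both are of the order of $V(t)$.

\end{document}
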